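# EUCLIDEAN DISTANCE EMBEDDING ON A SPHERE: NONDEGENERACY, SHARP CONDITIONING AND GLOBAL COMPLEXITY OF THE NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Qi and Xiu proposed a semismooth Newton method for the convex relaxation of the problem of embedding $n$ points on a sphere of unknown radius. They proved local quadratic convergence under constraint nondegeneracy, and asked whether their sufficient condition for nondegeneracy can be weakened. We show that every nonzero feasible point is nondegenerate. We then prove three results for every nonzero dissimilarity matrix. The method is locally quadratically convergent, with an explicit radius and rate that depend on a spectral gap. Near the solution, the implemented Newton matrices have condition number at most $24(n+1)$ after a fixed preconditioning, and this order is optimal. A safeguarded version, started at the origin, reaches relative accuracy $\epsilon$ with $O(\log(n/\epsilon))$ Newton equations and $O(\sqrt n\log(n/\epsilon))$ spectral decompositions, where the constants are absolute. The local results extend, with one additional term, to all symmetric data with a nonzero solution. An example shows that convergence can be only linear when the solution is zero.

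**Key words.** Euclidean distance matrix, Spherical multidimensional scaling, Constraint nondegeneracy, Semismooth Newton-CG method, Condition number.

**AMS subject classifications.** 49M15, 90C25, 90C22

## 1. Introduction.

This paper studies the Newton method for fitting $n$ points on a sphere, whose center and radius are unknown, to noisy pairwise distances. The fitting problem is classical in multidimensional scaling, see Borg and Lingoes [4] and Cox and Cox [6]. Bai, Qi and Xiu [1] wrote it as a nearest Euclidean distance matrix (EDM) problem with linear spherical constraints and a rank constraint. Their algorithm follows the majorized penalty approach of Gao and Sun [8] and solves a sequence of convex problems by a dual semismooth Newton-CG method.

The main result of [1], Thms. 3.9 and 3.10 there, assumes constraint nondegeneracy at the solution of the convex problem. It concludes that the generalized Jacobians at the dual solution are positive definite and that the method converges quadratically from sufficiently close starting points. The assumption is verified in [1, Prop. 3.5] under a condition on an eigenvector associated with the unknown solution. Whether a weaker condition suffices is left open in [1, Sect. 6].

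More is known for related constraints. Local quadratic convergence needs no assumption for the nearest correlation matrix (Qi and Sun [14]) or for the nearest EDM without spherical constraints (Qi [13]). Shi and Li [18] study nondegeneracy for a source localization model, and Guo, Qi and Zhang [9] characterize strong regularity in EDM optimization. Im et al. [11] relate degeneracy to singularity of the Newton matrix for projections onto spectrahedra. Hou et al. [10] study strong convexity of the duals of affine-constrained proximal problems. Preconditioning for the correlation problem is treated by Borsdorf and Higham [5]. We know of no earlier answer to the question of [1], and of no data-independent bound on the conditioning or the cost of their method.

The unknown radius is the obstacle to such bounds. The curvature of the dual function is governed by the ratio of the squared radius to the norm of a Lagrange multiplier, and neither is known in advance. Our key observation is that, for nonnegative data, the multiplier has spectral norm at most $8n$ times the squared radius.

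The plan of the paper and its contributions are as follows. Sect. 2 recalls the model. Sect. 3 contains the main results, all for the convex relaxation.

- Constraint nondegeneracy holds at every nonzero feasible point (Prop. 3.2). This answers the question of [1].
- For every nonzero dissimilarity matrix, all generalized Jacobians near the solution are positive definite with modulus at least $1/(24(n+1))$ in the norm induced by the constraints (Thm. 3.5). Quadratic convergence follows, with explicit constants that involve a spectral gap (Thm. 3.6). Both theorems are stated for general symmetric data with a nonzero solution.
- For every nonzero dissimilarity matrix, a safeguarded method converges from the origin. Its complexity is bounded in terms of $n$ and the relative accuracy alone, and it eventually takes only Newton steps (Thm. 3.10).

Sect. 4 gives a starting point for which the local results cover every subproblem of the majorized penalty method. Sect. 5 shows that the conditioning bound has the optimal order and that zero solutions have to be excluded. Sect. 6 concludes.

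**Notation.** Throughout, $n\ge2$ and $N:=n+1$. The space $\mathcal S^N$ of symmetric matrices carries the trace inner product. We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. The all-ones vector is $e$, the unit vectors are $e_i$, and $J:=I-ee^T/N$. The projection onto the positive semidefinite cone is $\Pi$, and $\partial\Pi$ is its Clarke generalized Jacobian. For real $t$, let $t^+:=\max\{t,0\}$.

## 2. The Matrix Optimization Model.

This section collects the facts about EDMs that we need and fixes the model.

### 2.1. Background on EDM.

Let $\mathcal K:=\{Y\in\mathcal S^N: JYJ\succeq0\}$. By Schoenberg's theorem [17], $-Y$ is a (squared) EDM if and only if $\operatorname{diag}(Y)=0$ and $Y\in\mathcal K$. In that case we may write $JYJ=2XX^T$ with $X^Te=0$, and the rows $x^1,\dots,x^N$ of $X$ satisfy $-Y_{ij}=\|x^i-x^j\|^2$. The projection onto $\mathcal K$ is given by the formula of Gaffke and Mathar [7]:
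$$\Pi_{\mathcal K}(W)=W+\Pi(-JWJ).\tag{1}$$

### 2.2. The Model and Its Data.

A *dissimilarity matrix* is a symmetric matrix with zero diagonal and nonnegative entries. In [1], a given dissimilarity matrix $D^0\in\mathcal S^n$ is extended to a dissimilarity matrix $D\in\mathcal S^N$ by
$$D_{ij}=D^0_{ij},\qquad D_{iN}=\tfrac14\max_{k,l}D^0_{kl},\qquad i,j\le n.\tag{2}$$
The index $N$ represents the center of the sphere. Define $\mathcal A:\mathcal S^N\to\mathbb R^{2n}$ by
$$\mathcal A(Y):=\big(\operatorname{diag}(Y),\ (Y_{1N}-Y_{jN})_{j=2}^n\big).$$
The convex relaxation of the embedding problem is
$$\min\ f(Y):=\tfrac12\|Y+D\|^2\quad\text{s.t.}\quad \mathcal A(Y)=0,\ \ Y\in\mathcal K.\tag{3}$$
Embedding in $\mathbb R^r$ adds the constraint $\operatorname{rank}(JYJ)\le r$.

For feasible $Y$, the number $\rho(Y):=-Y_{1N}$ is the squared radius. With $X$ as above,
$$0\le -Y_{ij}\le4\rho(Y),\qquad \|X\|^2\le n\rho(Y),\qquad \|JYJ\|_2\le2n\rho(Y).\tag{4}$$
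The second bound holds because $\sum_i\|x^i\|^2\le\sum_i\|x^i-x^N\|^2$ for centered points. In particular, $Y\neq0$ if and only if $\rho(Y)>0$.

We denote the unique solution of (3) by $Y^*$ and put $\rho:=\rho(Y^*)$. The subproblems in Sect. 4 can have data with negative entries, so we allow any $D\in\mathcal S^N$ and measure its negativity as follows.

**Definition 2.1.** *Let $c\ge0$. A matrix $D\in\mathcal S^N$ is $c$-admissible if there is a matrix $C$ with $0\preceq C\preceq cJ$ and $D_{ij}\ge C_{ij}$ for all $i\ne j$.*

Two remarks will be used repeatedly.

(R1) Every dissimilarity matrix is $0$-admissible. Every symmetric matrix is $c$-admissible for large $c$, as one sees by taking $C=cJ$.

(R2) If $D$ is a nonzero dissimilarity matrix, then $Y^*\ne0$. Indeed, the feasible set is a cone containing $I-ee^T$, and $\langle D,I-ee^T\rangle<0$.

## 3. Convex Relaxation.

The section has three parts, which treat constraint nondegeneracy, the local behavior of the Newton method, and its globalization.

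### 3.1. Constraint Nondegeneracy.

The adjoint $\mathcal A^*$ is injective. Its range $\mathcal L$ consists of the matrices
$$H=\begin{bmatrix}\operatorname{Diag}(a)&b\\ b^T&a_0\end{bmatrix},\qquad a,b\in\mathbb R^n,\quad e^Tb=0,\quad a_0\in\mathbb R.\tag{5}$$
Note that $He=(a+b,\ a_0)$. Define
$$T(a):=\begin{bmatrix}\operatorname{Diag}(a)&-a\\-a^T&0\end{bmatrix},\qquad\text{so that}\quad \|T(a)\|=\sqrt3\,\|a\|.$$
If $e^Ta=0$, then $T(a)\in\mathcal L$ and $T(a)e=0$. The matrix in (5) has the two decompositions
$$H=T(a)+\begin{bmatrix}0&a+b\\(a+b)^T&a_0\end{bmatrix}=T(-b)+\operatorname{Diag}(He).\tag{6}$$

The next lemma is a quantitative combination of two known devices. One tests a multiplier against $e$, as for EDMs [13]. The other tests it against the rows of a Gram factor, as for correlation matrices [14].

**Lemma 3.1.** *Let $X$ have rows $x^1,\dots,x^N$. Suppose that $X^Te=0$ and $0<R_-\le\|x^i-x^N\|\le R_+$ for $i\le n$. Then every $H\in\mathcal L$ satisfies*
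$$\|H\|\le\frac{\sqrt3}{R_-}\|HX\|+\Big(\frac{\sqrt3R_+}{R_-}+\sqrt2\Big)\|He\|.$$

*Proof.* For $i\le n$, the $i$th row of $HX$ is
$$a_ix^i+b_ix^N=a_i(x^i-x^N)+(He)_i\,x^N.$$
Since $x^N=N^{-1}\sum_i(x^N-x^i)$, we have $\|x^N\|\le R_+$. Hence $R_-\|a\|\le\|HX\|+R_+\|He\|$. The first decomposition in (6) gives $\|H\|\le\sqrt3\|a\|+\sqrt2\|He\|$, and the claim follows. $\square$

Constraint nondegeneracy at a feasible point $Y$ means that $\mathcal A$ maps the lineality space of the tangent cone of $\mathcal K$ at $Y$ onto $\mathbb R^{2n}$. By [1, Lemma 3.7], stated without the Householder change of basis, it is equivalent to
$$H\in\mathcal L,\quad He=0,\quad H(JYJ)=0\quad\Longrightarrow\quad H=0.\tag{7}$$

**Proposition 3.2.** *Constraint nondegeneracy holds at a feasible point $Y$ of (3) if and only if $Y\ne0$.*

*Proof.* Let $Y\neq0$ and $JYJ=2XX^T$. The premises of (7) give $He=0$ and $HX=0$. Lemma 3.1 with $R_\pm=\sqrt{\rho(Y)}$ yields $H=0$. The failure at $Y=0$, already noted in [1], is witnessed by $H=T(a)$ with $a\ne0$ and $e^Ta=0$. $\square$

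### 3.2. Semismooth Newton Method.

**(a) The dual problem.** For $y\in\mathbb R^{2n}$ put
$$W(y):=-D+\mathcal A^*y,\qquad Z(y):=JW(y)J,$$
$$B(y):=\Pi(Z(y)),\qquad S(y):=\Pi(-Z(y)),\qquad Y(y):=\Pi_{\mathcal K}(W(y)).$$
We drop the argument when it is clear. By (1),
$$Y=W+S,\qquad JYJ=B,\qquad Be=Se=0,\qquad BS=0.\tag{8}$$

The dual of (3) minimizes $\theta(y):=\frac12\|Y(y)\|^2-\frac12\|D\|^2$. We use the following facts from [1, Sect. 3.2]. The function $\theta$ is convex with gradient $F(y)=\mathcal A(Y(y))$. It has a minimizer, and every minimizer $y^*$ satisfies $Y(y^*)=Y^*$. We write $Z^*,B^*,S^*$ for the matrices at $y^*$, and $H^*:=\mathcal A^*y^*$.

We measure dual vectors and residuals in the mutually dual norms
$$\|h\|_{\mathcal A}:=\|\mathcal A^*h\|,\qquad \|g\|_*:=\langle g,(\mathcal A\mathcal A^*)^{-1}g\rangle^{1/2}.$$
The matrix $\mathcal A\mathcal A^*$ is block diagonal with blocks $I_N$ and $\frac12(I_{n-1}+ee^T)$, so its inverse can be applied in $O(n)$ operations. For $K\in\mathcal S^N$, the number $\|\mathcal A(K)\|_*$ is the norm of the projection of $K$ onto $\mathcal L$. Thus $\|\mathcal A(K)\|_*\le\|K\|$, and
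$$\|F(y)-F(y')\|_*\le\|Y(y)-Y(y')\|\le\|y-y'\|_{\mathcal A}.\tag{9}$$

As in [1], the set $\widehat\partial F(y)$ consists of the matrices $M$ given by
$$Mh=\mathcal A\big(H-V(JHJ)\big),\qquad H=\mathcal A^*h,\quad V\in\partial\Pi(-Z(y)).\tag{10}$$
We do not assume that they are symmetric. The Newton method is
$$y^{k+1}=y^k-M_k^{-1}F(y^k),\qquad M_k\in\widehat\partial F(y^k).\tag{11}$$

**(b) A bound on the multiplier.** The following lemma is the source of all our data-independent constants.

**Lemma 3.3.** *If $D$ is $c$-admissible, then $\|S^*\|_2\le8(n\rho+c)$. If $c=0$, then also $\|(S^*_{iN})_{i\le n}\|\le3n\rho$.*

*Proof.* Take $C$ from Definition 2.1, and note that $Ce=0$. Put $\tau:=n\rho+c$ and
$$G:=S^*-C+cI=\begin{bmatrix}G_0&g\\g^T&G_{NN}\end{bmatrix},\qquad \nu:=\|G_0\|_2.$$
Then $G\succeq S^*\succeq0$ and $Ge=ce$.

We have $S^*=Y^*+D-H^*$, where $H^*$ has the form (5). By (4),
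$$G_{ij}=Y^*_{ij}+D_{ij}-C_{ij}\ge-4\rho\qquad(i\ne j,\ \ i,j\le n).$$
The first $n$ entries in the last column of $H^*$ sum to zero, so
$$e^Tg=-n\rho+\sum_{i\le n}(D_{iN}-C_{iN})\ge-n\rho .$$
Hence $G_{NN}=c-e^Tg\le\tau$. Since $G\succeq 0$, this gives $\|g\|^2\le\nu\tau$.

The symmetric matrix $G_0+4\rho ee^T$ is entrywise nonnegative, so its norm is at most its largest row sum. It also dominates $G_0$ in the semidefinite order. Therefore
$$\nu\le\max_i\,(c-g_i+4n\rho)\le4\tau+\sqrt{\nu\tau}\le4\tau+\frac\nu5+\frac{5\tau}4 .$$
It follows that $\nu\le7\tau$ and $\|g\|\le3\tau$.

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Thus $\|S^*\|_2\le\|G\|_2\le8\tau$. If $c=0$, then $G=S^*$, which gives the second claim. $\square$

**(c) Two estimates for $\partial\Pi$.** Let $Z$ be nonsingular, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$. The Daleckii–Krein formula [3, Ch. V] states that
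$$u_i^T\big(\Pi'(Z)K\big)u_j=\omega_{ij}\,u_i^TKu_j,\qquad \omega_{ij}:=\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|}.\tag{12}$$
At any point, $\partial\Pi$ is the convex hull of the limits of such derivatives. Its elements are therefore self-adjoint and lie between $0$ and the identity $\mathcal I$. Since $\Pi(Z)-\Pi(-Z)=Z$, we have $\mathcal I-V\in\partial\Pi(Z)$ whenever $V\in\partial\Pi(-Z)$.

Part (ii) below is the strong semismoothness theorem of Sun and Sun [19] with an explicit constant.

**Lemma 3.4.** *Let $Z\in\mathcal S^N$ and $V\in\partial\Pi(Z)$.*

*(i) For all $K\in\mathcal S^N$,*
$$\big(\|\Pi(Z)\|_2+\|Z\|_2\big)\langle K,VK\rangle\ge2\operatorname{Tr}(K\Pi(Z)K).$$

*(ii) Let $0\neq\bar Z\in\mathcal S^N$, and let $\delta$ be the smallest modulus of its nonzero eigenvalues. Then*
$$\|\Pi(Z)-\Pi(\bar Z)-V(Z-\bar Z)\|\le\|Z-\bar Z\|^2/\delta.$$

*Proof.* Both inequalities are preserved by limits in $(Z,V)$ and by convex combinations in $V$. So we may assume that $Z$ is nonsingular and $V=\Pi'(Z)$.

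(i) If $\lambda_i^++\lambda_j^+>0$, then $|\lambda_i|+|\lambda_j|\le\|\Pi(Z)\|_2+\|Z\|_2$. Now use (12) and
$$\sum_{i,j}(\lambda_i^++\lambda_j^+)(u_i^TKu_j)^2=2\operatorname{Tr}(K\Pi(Z)K).$$

(ii) We claim that there are numbers $t_{ij}$, with $t_{ii}=0$, such that
$$|\omega_{ij}\nu+t_{ij}-\nu^+|\le\frac{|\lambda_i-\nu|\,|\lambda_j-\nu|}{\delta}\qquad\text{whenever }\nu=0\text{ or }|\nu|\ge\delta.\tag{13}$$

If $\lambda_i$ and $\lambda_j$ have the same sign, take $t_{ij}=0$. The left side vanishes unless $\nu$ has the opposite sign. In that case it equals $|\nu|\le\nu^2/\delta$, and (13) holds.

Otherwise, by symmetry, let $\lambda_i=\alpha>0$ and $\lambda_j=-\beta<0$. There are two cases.

- If $\alpha+\beta>\delta$, take $t_{ij}=\alpha\beta/(\alpha+\beta)$. The left side is $\beta|\alpha-\nu|/(\alpha+\beta)$ for $\nu\ge0$, and $\alpha|\beta+\nu|/(\alpha+\beta)$ for $\nu\le0$. Both obey (13).
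- If $\alpha+\beta\le\delta$, take $t_{ij}=0$. The left side vanishes at $\nu=0$. For $\nu\ge\delta$ it is $\beta\nu/(\alpha+\beta)$, while $\nu-\alpha\ge\delta\beta/(\alpha+\beta)$ and $\nu+\beta\ge\nu$. The case $\nu\le-\delta$ is symmetric.

This proves (13).

Let $(\nu_k,w_k)$ be orthonormal eigenpairs of $\bar Z$. Put $\gamma_{ik}:=u_i^Tw_k$ and
$$\varepsilon_{ik}:=u_i^T(Z-\bar Z)w_k=(\lambda_i-\nu_k)\gamma_{ik}.$$
Since $VZ=\Pi(Z)$, the matrix to be estimated is $R:=V\bar Z-\Pi(\bar Z)$. As $\sum_k\gamma_{ik}\gamma_{jk}=0$ for $i\ne j$,
$$|u_i^TRu_j|=\Big|\sum_k(\omega_{ij}\nu_k+t_{ij}-\nu_k^+)\gamma_{ik}\gamma_{jk}\Big|\le\frac1\delta\Big(\sum_k\varepsilon_{ik}^2\Big)^{1/2}\Big(\sum_k\varepsilon_{jk}^2\Big)^{1/2}.$$
Squaring and summing over $i,j$ completes the proof. $\square$

**(d) Uniform nonsingularity of $\widehat\partial F(y)$.**

**Theorem 3.5.** *Let $D$ be $c$-admissible with $Y^*\ne0$, and set*
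$$\kappa:=24N+7c/\rho .$$
*Then the dual solution $y^*$ is unique. If $\|y-y^*\|_{\mathcal A}\le\rho/10$, then*
$$\langle h,Mh\rangle\ge\kappa^{-1}\|h\|_{\mathcal A}^2\qquad\forall\,M\in\widehat\partial F(y),\ h\in\mathbb R^{2n}.\tag{14}$$
*In particular, this holds with $\kappa=24(n+1)$ for every nonzero dissimilarity matrix. Conversely, if $Y^*=0$, then $\widehat\partial F(y^*)$ contains a singular matrix at every dual solution $y^*$.*

*Proof.* Let $y'$ be another dual solution. By (8), $\mathcal A^*(y'-y^*)=S^*-S(y')$, and this matrix annihilates $e$ and $JY^*J$. Prop. 3.2 and (7) give $y'=y^*$.

Now fix $y$ in the stated ball, and write $B=B(y)=2XX^T$, so that $X^Te=0$. We have $\|B-B^*\|\le\|Z-Z^*\|\le\rho/10$. Hence, for $i\le n$,
$$\|x^i-x^N\|^2=\tfrac12(e_i-e_N)^TB(e_i-e_N)\in[0.9\rho,\ 1.1\rho].$$
Since $\sqrt{11/3}+\sqrt2<10/3$, Lemma 3.1 shows that $H:=\mathcal A^*h$ satisfies
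$$\|H\|\le\sqrt{\frac{10}{3\rho}}\,\|HX\|+\frac{10}3\|He\|.\tag{15}$$

By (4) and Lemma 3.3, $\|B\|_2\le2n\rho+\rho/10$ and $\|Z\|_2\le8(n\rho+c)+\rho/10$. Thus $\Lambda:=10N\rho+8c$ satisfies
$$\Lambda\ge\|B\|_2+\|Z\|_2,\qquad \Lambda\ge3\|B\|_2 .$$

Let $V$ correspond to $M$ in (10). Put $H_1:=JHJ$, $H_2:=H-H_1$ and $K:=H_1+\frac12H_2$. The matrices $H_1$ and $H_2$ are orthogonal, so $\|H\|^2=\|K\|^2+\frac34\|H_2\|^2$. Moreover,
$$\langle H,VH_1\rangle=\langle K,VK\rangle-\tfrac14\langle H_2,VH_2\rangle\le\langle K,VK\rangle .$$
Lemma 3.4(i), applied to $\mathcal I-V\in\partial\Pi(Z)$, now gives
$$\langle h,Mh\rangle\ge\tfrac34\|H_2\|^2+\langle K,(\mathcal I-V)K\rangle\ge\tfrac34\|H_2\|^2+\frac4\Lambda\|KX\|^2 .$$

Let $u:=e/\sqrt N$. Then $\|H_2\|^2=\|Hu\|^2+\|JHu\|^2$. Since $JX=X$, we also have $JKX=JHX$, and so
$$\|KX\|^2\ge\|HX\|^2-\|X^THu\|^2\ge\|HX\|^2-\tfrac12\|B\|_2\|JHu\|^2 .$$
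Because $2\|B\|_2/\Lambda\le3/4$, the terms in $\|JHu\|^2$ have a nonnegative sum. We obtain
$$\langle h,Mh\rangle\ge\frac3{4N}\|He\|^2+\frac4\Lambda\|HX\|^2 .$$
Together with (15) and the Cauchy–Schwarz inequality, this yields
$$\|H\|^2\le\Big(\frac{5\Lambda}{6\rho}+\frac{400N}{27}\Big)\langle h,Mh\rangle\le\kappa\langle h,Mh\rangle .$$
This is (14). The statement on dissimilarity matrices follows from (R1) and (R2).

Finally, if $Y^*=0$, then $-Z^*\succeq0$, and hence $\mathcal I\in\partial\Pi(-Z^*)$. The corresponding matrix is given by $Mh=\mathcal A(H-JHJ)$. It annihilates $h$ when $\mathcal A^*h=T(a)$ with $e^Ta=0$. $\square$

**(e) Quadratic convergence.** We follow the classical argument of Qi and Sun [15], keeping track of the constants. Whenever $Y^*\neq 0$, let $\delta$ denote the smallest modulus of a nonzero eigenvalue of $Z^*$. By (4),
$$0<\delta\le\|B^*\|_2\le2n\rho.\tag{16}$$
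Zero eigenvalues of any multiplicity are allowed, so strict complementarity is not assumed.

**Theorem 3.6.** *Let $D$ be $c$-admissible with $Y^*\ne0$, and let $\|y^0-y^*\|_{\mathcal A}\le\delta/(4\kappa)$. For any choice of the matrices $M_k$, the Newton method (11) is well defined, converges to $y^*$, and satisfies*
$$\|y^{k+1}-y^*\|_{\mathcal A}\le\frac\kappa\delta\,\|y^k-y^*\|_{\mathcal A}^2.\tag{17}$$
*Convergence remains quadratic for inexact steps with*
$$\|F(y^k)+M_k(y^{k+1}-y^k)\|_*\le\eta_k\|F(y^k)\|_*,$$
*provided that $\eta_k\le1/(4\kappa)$ and $\eta_k=O(\|F(y^k)\|_*)$. The hypotheses on $D$ hold, with $\kappa=24(n+1)$, for every nonzero dissimilarity matrix.*

*Proof.* Put $t_k:=\|y^k-y^*\|_{\mathcal A}$ and suppose that $t_k\le\delta/(4\kappa)$. By (16), $t_k\le\rho/10$. So (14) shows that $M_k$ is invertible and $\|M_k^{-1}g\|_{\mathcal A}\le\kappa\|g\|_*$ for all $g$.

Let $Z=Z(y^k)$, and let $V$ correspond to $M_k$. Since $F(y^*)=0$,
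$$F(y^k)-M_k(y^k-y^*)=\mathcal A\big(\Pi(-Z)-\Pi(-Z^*)-V(Z^*-Z)\big).$$
By Lemma 3.4(ii), the $\|\cdot\|_*$-norm of this vector is at most $t_k^2/\delta$. Using (9), we get
$$t_{k+1}\le\kappa\,(t_k^2/\delta+\eta_kt_k)\le t_k/2 .$$
All claims follow by induction, with $\eta_k=0$ for exact steps. $\square$

(R3) Thm. 3.5 also bounds the number of CG iterations. The implementation in [1] chooses a $V$ that acts by entrywise multiplication in an eigenbasis of $Z$ containing $e/\sqrt N$. Such a $V$ commutes with $H\mapsto JHJ$. Hence $M$ is symmetric and, on the ball of Thm. 3.5,
$$\kappa^{-1}\mathcal A\mathcal A^*\preceq M\preceq\mathcal A\mathcal A^* .$$
By the standard CG estimate, preconditioning with $\mathcal A\mathcal A^*$ gives relative residual $\eta\in(0,1)$ within $\lceil\frac12\sqrt\kappa\ln(2\sqrt\kappa/\eta)\rceil$ iterations. For nonzero dissimilarity matrices this is $O(\sqrt n\log(n/\eta))$.

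### 3.3. Global Complexity.

We now remove the need for a good starting point. In this subsection, $D$ is a nonzero dissimilarity matrix with $\mathcal A(D)=0$. The last condition holds for (2). In general it is achieved by replacing $D_{1N},\dots,D_{nN}$ by their mean. This changes $D$ by an element of $\mathcal L$, so it preserves $Y^*$ and only translates the dual variable.

**(a) Growth of the dual function.**

**Lemma 3.7.** *For any $y$, put $t:=\|y-y^*\|_{\mathcal A}$ and $\Delta:=\theta(y)-\theta(y^*)$. Then*
$$\|Y(y)-Y^*\|^2\le2\Delta,\qquad t^2\le(60N+2t/\rho)\,\Delta.\tag{18}$$
*If $\|F(y)\|_*\le\rho/4$, then $t\le120N\|F(y)\|_*$.*

*Proof.* Let $E:=Y(y)-Y^*$ and $H:=\mathcal A^*(y-y^*)=E-S+S^*$. Since $\langle Y^*,H\rangle=\langle Y^*,S^*\rangle=0$,
$$\Delta=\tfrac12\|E\|^2+\langle Y^*,E\rangle=\tfrac12\|E\|^2+\langle B^*,S\rangle .$$
The last term is nonnegative, which gives the first inequality.

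Write $B^*=2XX^T$. By (8), $He=Ee$ and $HX=EX-SX$. Moreover, $\|SX\|^2\le\frac12\|S\|_2\langle B^*,S\rangle$. Lemma 3.1, (4) and $(2\sqrt3+\sqrt2)^2<24$ imply
$$t\le\sqrt{24N}\,\|E\|+\Big(\frac{3\|S\|_2}{2\rho}\langle B^*,S\rangle\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality, $t^2\le\big(48N+\frac{3}{2\rho}\|S\|_2\big)\Delta$. Lemma 3.3 gives $\|S\|_2\le8n\rho+t$, and (18) follows.

By convexity, $\Delta\le t\|F(y)\|_*$. If $\|F(y)\|_*\le\rho/4$, then (18) gives $t\le120N\|F(y)\|_*+t/2$. $\square$

**(b) Halving the error.** Restarting an accelerated gradient method under quadratic growth is a standard technique, see [12]. The growth in (18) is only linear far from $y^*$, so we add a reset of the multipliers of the spherical constraints.

By (9), the gradient of $\theta$ is $1$-Lipschitz in the Euclidean structure $\|\cdot\|_{\mathcal A}$. Hence $m$ steps of Nesterov's accelerated method from $z$, with unit step size in that structure, give a point $\hat y$ with
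$$\theta(\hat y)-\theta(y^*)\le\frac{2\|z-y^*\|_{\mathcal A}^2}{(m+1)^2},$$
see [2, Thm. 4.4]. Each step uses one spectral decomposition.

Given $z$ and $\sigma>0$, compute $\hat y$ with $m=\lceil40\sqrt N\rceil$, and estimate the squared radius by
$$\hat\rho:=-\frac1n\sum_{i\le n}Y(\hat y)_{iN}.$$
If $n\hat\rho>\sigma/20$, set $\mathcal R(z,\sigma):=\hat y$. Otherwise, define $\mathcal R(z,\sigma)$ by
$$\mathcal A^*\mathcal R(z,\sigma)=\operatorname{Diag}\big((\mathcal A^*\hat y)e\big).$$

**Lemma 3.8.** *We have $\|y^*\|_{\mathcal A}\le5\sqrt N\|D\|$. If $\|z-y^*\|_{\mathcal A}\le\sigma$, then $\|\mathcal R(z,\sigma)-y^*\|_{\mathcal A}\le\sigma/2$.*

*Proof.* Let $b^*$ be the vector $b$ of $H^*$ in (5). Its entries are $-\rho+D_{iN}-S^*_{iN}$ and they sum to zero. Since $D_{iN}$ does not depend on $i$, the vector $b^*$ is obtained by centering $-(S^*_{iN})_{i\le n}$. By Lemma 3.3 and (6),
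$$\|H^*-\operatorname{Diag}(H^*e)\|=\sqrt3\,\|b^*\|\le3\sqrt3\,n\rho.\tag{19}$$

As $Y^*$ is the projection of $-D$ onto a convex cone, $\|Y^*+D\|\le\|D\|$ and $2n\rho^2\le\|Y^*\|^2\le\|D\|^2$. Also $H^*e=(Y^*+D)e$. Thus
$$\|H^*\|\le\big(\sqrt N+3\sqrt{3n/2}\,\big)\|D\|\le5\sqrt N\|D\| .$$

For the second claim, note that $\theta(\hat y)-\theta(y^*)\le\sigma^2/(800N)$. By (18), $\|Y(\hat y)-Y^*\|\le\sigma/(20\sqrt N)$. Consequently
$$\|(\mathcal A^*\hat y-H^*)e\|\le\frac\sigma{20},\qquad n|\hat\rho-\rho|\le\sqrt{\frac n2}\,\|Y(\hat y)-Y^*\|\le\frac\sigma{28}.$$

If $n\hat\rho\le\sigma/20$, then $n\rho\le3\sigma/35$. By (19), the new error is at most
$$\frac\sigma{20}+\frac{9\sqrt3\,\sigma}{35}<\frac\sigma2 .$$

If $n\hat\rho>\sigma/20$, then $n\rho\ge\sigma/70$. By (18), the ratio $\omega:=\|\hat y-y^*\|_{\mathcal A}/\sigma$ satisfies $\omega^2\le(60+140\omega)/800$. This forces $\omega\le1/2$. $\square$

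**(c) The safeguarded method.** The following algorithm needs no knowledge of $\rho$ or $\delta$.

**Algorithm 3.9.** *(Safeguarded Newton Method)*

(S.1) *Set $y^0:=z^0:=0$, $\sigma_0:=5\sqrt N\|D\|$ and $k:=j:=0$.*

(S.2) *Put $g_k:=\|F(y^k)\|_*$, and stop if $g_k=0$. Choose $M_k\in\widehat\partial F(y^k)$. If $M_k$ is nonsingular and $\tilde y:=y^k-M_k^{-1}F(y^k)$ satisfies $\|F(\tilde y)\|_*\le g_k/2$, set $y^{k+1}:=\tilde y$ and go to (S.4).*

(S.3) *While $\|F(z^j)\|_*>g_k/2$, set $z^{j+1}:=\mathcal R(z^j,2^{-j}\sigma_0)$ and increase $j$ by one. Then set $y^{k+1}:=z^j$.*

(S.4) *Increase $k$ by one and return to (S.2).*

**Theorem 3.10.** *Let $D$ be a nonzero dissimilarity matrix, normalized so that $\mathcal A(D)=0$. Alg. 3.9 stops at $y^*$ or converges to it, and the following hold.*

*(i) For every $\epsilon\in(0,1)$, it produces an iterate with*
$$\|Y(y^k)-Y^*\|\le\|y^k-y^*\|_{\mathcal A}\le\epsilon\|D\|$$
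*using $O(\log(n/\epsilon))$ Newton equations and $O(\sqrt n\log(n/\epsilon))$ spectral decompositions. The implied constants are absolute.*

*(ii) For $k\ge\log_2(10^6N^3\|D\|/\delta)$, every step is a Newton step and satisfies (17) with $\kappa=24N$.*

*Proof.* Lemma 3.8 and (9) give $\|F(z^j)\|_*\le\|z^j-y^*\|_{\mathcal A}\le2^{-j}\sigma_0$. Hence (S.3) terminates, and $g_k\le2^{-k}g_0\le2^{-k}\|D\|$. Convergence follows from Lemma 3.7.

(i) Since $D$ is orthogonal to $\mathcal L$, (4) and Lemma 3.3 give
$$\|D\|\le\|W(y^*)\|=\|Y^*-S^*\|\le4N\rho+8n\sqrt N\rho\le12N^{3/2}\rho .$$
Thus $\bar g:=\epsilon\|D\|/(120N^{3/2})\le\rho/4$. By Lemma 3.7, the required accuracy holds as soon as $g_k\le\bar g$. This happens within $\lceil\log_2(120N^{3/2}/\epsilon)\rceil$ iterations.

Until then, $\mathcal R$ is applied to $z^j$ only if $2^{-j}\sigma_0>\bar g/2$, that is, only if $j<\log_2(1200N^2/\epsilon)$. Each application uses $O(\sqrt N)$ spectral decompositions, and each iteration uses $O(1)$ more.

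(ii) For such $k$ we have $g_k\le\delta/(10^6N^3)$, which is at most $\rho/4$ by (16). Lemma 3.7 gives $\|y^k-y^*\|_{\mathcal A}\le120Ng_k\le\delta/(96N)$, so Thm. 3.6 applies at $y^k$. The Newton point exists and satisfies
$$\|F(\tilde y)\|_*\le\|\tilde y-y^*\|_{\mathcal A}\le\frac{24N}{\delta}(120Ng_k)^2\le\frac{g_k}2 .$$
It is therefore accepted. $\square$

## 4. Majorized Penalty Method.

We now apply Sect. 3.2 to the subproblems that arise from the rank constraint. Let $D$ be a nonzero dissimilarity matrix, and fix $1\le r\le n$ and a penalty parameter $c>0$.

**(a) The subproblems.** Algorithm 4.2 of [1] decreases $f_c:=f+cp$ over the feasible set of (3), where
$$p(Y):=\langle J,Y\rangle-\sum_{i=1}^r\lambda_i(JYJ)$$
and the eigenvalues are in nonincreasing order. On that set $p\ge0$, with equality exactly when $\operatorname{rank}(JYJ)\le r$.

The iterate $Y^{k+1}$ solves (3) with $D$ replaced by $D+cU^k$, where $U^k$ is a supergradient of $p$ at $Y^k$. The values $f_c(Y^k)$ are nonincreasing [1, Prop. 4.3]. Every supergradient has the form $J(I-P)J$ with $0\preceq P\preceq I$. Hence $D+cU^k$ is $c$-admissible, with $C=cU^k$.

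It remains to ensure that $Y^{k+1}\ne0$. This can fail for the starting point used in [1], namely the solution of the convex relaxation.

**Example 4.1.** Let $r=2$, and let $D$ be the EDM of $e_1,-e_1,e_2,-e_2,e_3,0\in\mathbb R^3$. This matrix has the form (2), and the relaxation has the solution $Y^0=-D$. The centered coordinate matrix satisfies $X^TX=\operatorname{Diag}(2,2,5/6)$. So $J-U^0$ projects onto the span of the first two columns of $X$, both of which vanish in positions $5$ and $6$.

If $Y$ is feasible and $\langle U^0,Y\rangle=0$, then $JYJ(e_5-e_6)=0$. This gives $\rho(Y)=0$ and $Y=0$. By compactness, there is $\mu>0$ with $\langle U^0,Y\rangle\ge\mu\|Y\|$ for all feasible $Y$. Therefore $Y^1=0$ whenever $c\ge\|D\|/\mu$.

**(b) A safe starting point.** Choose signs $s_1,\dots,s_n\in\{\pm1\}$ successively so that $s_i\sum_{j<i}D_{ij}s_j\le0$. This is the greedy cut of Sahni and Gonzalez [16], and it takes $O(n^2)$ operations. Put $s_N:=0$ and
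$$E_{ij}:=(s_i-s_j)^2,\qquad \widehat Y:=-\frac{\langle D,E\rangle}{\|E\|^2}E,\qquad \bar d:=\frac{e^TDe}{N^2}>0 .$$
The matrix $\widehat Y$ is feasible and $p(\widehat Y)=0$.

**Proposition 4.2.** *Let $Y^0$ be feasible with $f_c(Y^0)\le f(\widehat Y)$, for instance $Y^0=\widehat Y$. Then $\rho(Y^k)\ge\bar d/64$ for all $k$. Consequently, Thms. 3.5 and 3.6 apply to every subproblem, with*
$$\kappa\le24(n+1)+448\,c/\bar d .$$

*Proof.* The choice of signs gives $\langle D,E\rangle\ge e^TDe=N^2\bar d$. Also $\|E\|^2\le8n^2+2n\le8N^2$. Hence
$$f(0)-f(\widehat Y)=\frac{\langle D,E\rangle^2}{2\|E\|^2}\ge\frac{N^2\bar d^{\,2}}{16}.$$
On the other hand, $f(Y^k)\le f_c(Y^k)\le f(\widehat Y)$, and (4) gives
$$f(0)-f(Y^k)\le-\langle D,Y^k\rangle\le4\rho(Y^k)N^2\bar d .$$
Comparing the two estimates proves the claim. $\square$

## 5. Examples.

Two examples show the limits of Thms. 3.5 and 3.6. Both use the following consequence of [1, Prop. 3.8]: if $Z(y)$ is nonsingular on $e^\perp$, then $\widehat\partial F(y)$ consists of the Hessian $\nabla^2\theta(y)$ alone.

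**(E1) The order of $\kappa$ is optimal.** Let $n\ge6$ be even. Take $x^i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$ for $i\le n$, and $x^N=0$. Their EDM $E$ has the form (2). The matrix $P:=\frac2nXX^T$ is an orthogonal projector, and $-JEJ=nP$.

For $c\ge0$, consider the $c$-admissible matrix $D:=E+c(J-P)$. Then $Z(0)=nP-c(J-P)$ and $Y(0)=-E$. Hence $y^*=0$ and $\rho=1$. For $c>0$, the unique $M\in\widehat\partial F(0)$ satisfies, with $H=\mathcal A^*h$,
$$\langle h,Mh\rangle=\|H-JHJ\|^2+\|PHP\|^2+\frac{2n}{n+c}\|(J-P)HP\|^2 .$$
Since $\partial\Pi$ is bounded and has a closed graph, the same formula describes an element of $\widehat\partial F(0)$ when $c=0$.

Take $H=T(a)$ with $a_i=(-1)^i$. The sums $\sum a_i$, $\sum a_ix^i$ and $\sum a_ix^i(x^i)^T$ all vanish. Thus $He=0$, $PHP=0$ and $\|HP\|^2=2$, while $\|H\|^2=3n$. It follows that
$$\langle h,Mh\rangle=\frac4{3(n+c)}\|h\|_{\mathcal A}^2 .$$
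So in (14), $\kappa$ cannot be replaced by anything smaller than $\frac34(n+c/\rho)$.

For $c=0$, let $v$ be the first column of $X$. Then $H=ve_N^T+e_Nv^T$ gives $\langle h,Mh\rangle=\|h\|_{\mathcal A}^2$. The preconditioned condition number is therefore at least $3n/4$.

For small $c>0$, the off-diagonal entries of $D$ are positive, and deleting its diagonal only translates the dual variable. Hence condition numbers of order $n$ also occur for dissimilarity matrices whose Jacobian at the solution is unique.

**(E2) A zero solution with linear convergence.** Let $n=2$, $v=(1,-1,0)^T/\sqrt2$, $w=(1,1,-2)^T/\sqrt6$ and $D=ww^T$. For $H=\mathcal A^*y$ as in (5), we use the linear coordinates
$$\alpha:=v^THv=\frac{a_1+a_2}2,\qquad \beta:=w^THw=\frac{a_1+a_2+4a_0}6,$$
$$t:=v^THw=\frac{a_1-a_2-4b_1}{\sqrt{12}},\qquad s:=v^THe=\frac{a_1-a_2+2b_1}{\sqrt2}.$$
We have
$$\|H-JHJ\|^2=\tfrac19(a_1+a_2+a_0)^2+\tfrac19(a_1+a_2-2a_0)^2+\tfrac23s^2=:q(\alpha,\beta)+\tfrac23s^2 .$$
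The quadratic form $q$ is positive definite. Write it as $\gamma\alpha^2+\gamma'(\beta-\ell\alpha)^2$ with $\gamma,\gamma'>0$, and put $g:=1+1/\gamma$.

Near the origin,
$$\theta+\tfrac12=\tfrac12q(\alpha,\beta)+\tfrac13s^2+\tfrac12(\lambda^+)^2,$$
where $\lambda$ is the larger eigenvalue of $\begin{bmatrix}\alpha&t\\t&\beta-1\end{bmatrix}$. This eigenvalue is analytic there and satisfies $\lambda=\alpha+t^2/(1+\lambda-\beta)$. So $y^*=0$ is the unique dual solution, and $Y^*=0$.

Newton's method is invariant under linear changes of variables, and it preserves $s=0$. At an iterate with $s=0$ and $t=\tau>0$, substitute $(\alpha,\beta,t)=(\tau^2\xi_1,\tau^2\xi_2,\tau\xi_3)$. The iterate then has $\xi_3=1$, and we put $\mu:=\xi_1+1$. Where $\lambda>0$, the function $\tau^{-4}(\theta+\frac12)$ equals $\frac12q(\xi_1,\xi_2)+\frac12(\lambda/\tau^2)^2$. This expression extends analytically to $\tau=0$, where it becomes
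$$\varphi(\xi)=\tfrac12q(\xi_1,\xi_2)+\tfrac12(\xi_1+\xi_3^2)^2 .$$

For $\mu>0$, the Hessian of $\varphi$ is positive definite, and the Newton step for $\varphi$ leads to
$$\xi_1'=-\frac{(g-1)\mu}{g\mu+2},\qquad \xi_2'=\ell\xi_1',\qquad \xi_3'=\frac{g\mu+1}{g\mu+2}.$$
After rescaling with $\tau\xi_3'$ in place of $\tau$, the pair $(\mu,\xi_2)$ is replaced by $(\mu',\ell(\mu'-1))$, where
$$\mu'=\frac1g+\frac{1-1/g}{(g\mu+1)^2}\in\Big(\frac1g,\,1\Big).$$
Thus the compact set $\mathcal C:=\{\frac1{2g}\le\mu\le2,\ |\xi_2|\le|\ell|+1\}$ is mapped into its interior. On $\mathcal C$ we have $\frac35\le\xi_3'\le1-\frac1{2g+2}$.

By continuity and compactness, there is $\tau_0>0$ such that the following holds on $\mathcal C$ for $0<\tau\le\tau_0$. The eigenvalue $\lambda$ is positive, the Newton step for $\theta$ is well defined, it maps $\mathcal C$ into itself, and
$$\tfrac12\le\xi_3'\le1-\tfrac1{2g+3}.$$
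Hence there are starting points arbitrarily close to $y^*$ from which (11) is well defined and converges to $y^*$, while $t_{k+1}\ge t_k/2>0$ for all $k$. The convergence is linear and not superlinear.

## 6. Conclusion.

We have shown that the zero matrix is the only degenerate feasible point of the spherical EDM relaxation. For nonzero dissimilarity data, the nondegeneracy assumption in the quadratic convergence theorem of [1] is therefore always satisfied. For the same data, the implemented Newton equations near the solution have preconditioned condition number $O(n)$, and this order is attained. A safeguarded method has a global complexity that depends only on $n$ and the relative accuracy.

The radius and the constant of the quadratic phase still involve the gap $\delta$. The results concern the convex relaxation and the convex subproblems, and do not assert global optimality for the rank-constrained problem. Additional linear constraints, such as the pole constraints in [1, Sect. 5], are not covered.
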